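\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\diff}{{\rm d}}

\title[Which Thresholds Are Optimal?]{Which Thresholds Are Optimal? An Inverse Problem\\ for Stopping a Linear Diffusion and Its Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the inverse of a discounted optimal stopping problem for a diffusion and its running maximum. The reward is $s-kx$ with $0\le k\le 1$, and the drift is $\mu x$ with a known $\mu\ge0$ below the discount rate. The volatility $\sigma$ is an unknown positive continuous function with $\int_0^1\sigma^{-2}=\infty$ for which the value is finite. We prove that the optimal boundary $x=h(s)$ determines $\sigma$, and we recover $\sigma$ by a monotone iteration. For $\mu=0$, the boundaries that occur are exactly the increasing $C^1$ diffeomorphisms of $(0,\infty)$ that lie below the diagonal and satisfy $\int^\infty h(s)s^{-2}\log s\,\diff s=\infty$. For $\mu>0$, the iteration must in addition stay locally bounded. For $\mu=k=0$, the value on the diagonal also determines $\sigma$.
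\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; running maximum; inverse problem; local volatility; Russian option.}

\section{Introduction}

Let $X=(X_t,t\ge0)$ be a diffusion on $(0,\infty)$ with drift $\mu x$ and volatility $\sigma(x)$, and let $S_t=s\vee\sup_{u\le t}X_u$ be its running maximum. We are concerned with the problem
\begin{equation}\label{eq:main}
V(x,s)=\sup_\tau\E^{x,s}\left[e^{-q\tau}g(X_\tau,S_\tau)\right],\qquad g(x,s)=s-kx,
\end{equation}
where $0\le\mu<q$ and $0\le k\le1$. This is the perpetual lookback option, and $k=0$ gives the Russian option. Egami and Oryu \cite[Proposition 3.1]{EO} write $V(s,s)$ as a supremum over threshold functions $l_D$, each of which prescribes stopping when $S-X$ reaches $l_D(S)$. In their lookback example $X$ is a geometric Brownian motion and the best threshold is linear. We ask the converse question. \emph{Which threshold functions are the best one for some volatility, and can two volatilities have the same best threshold?} It is convenient to describe a threshold by its boundary $h(s)=s-l_D(s)$.

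The direct problem goes back to Shepp and Shiryaev \cite{SS}. In general the boundary solves a first-order differential equation, and the right solution is selected by Peskir's maximality principle \cite{P98} or by its growth at infinity; see Pedersen \cite{Ped} and Guo and Zervos \cite{GZ}. The work closest to ours has a running cost in place of discounting. There Peskir \cite{P99} found the cost that makes a given Az\'ema--Yor rule optimal, under an $L\log L$ condition, and Meilijson \cite{Mei} and Ob\l\'oj \cite{Ob} let the reward vary. In that setting the cost can be read off the boundary equation point by point. For problems without a maximum, Alfonsi and Jourdain \cite{AJ}, Ekstr\"om and Hobson \cite{EH} and Hobson and Klimmek \cite{HK} construct a diffusion from a family of perpetual option values, indexed by the strike or another parameter, by means of duality. We know of no corresponding result for \eqref{eq:main}, where there is a single contract and the boundary equation at level $s$ involves $\sigma$ on the whole interval $[h(s),s]$.

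Our method is to regard the boundary equation as an equation $w=\TT w$ for the unknown $w=2/\sigma^2$. It expresses $w(x)$ through values of $w$ to the right of $x$, so there is no point at which to start solving it. However, $\TT$ preserves order. We show that optimality of $h$ forces $w$ to be the \emph{smallest} fixed point, which is reached by iterating from zero.

For volatilities that satisfy Assumption \ref{ass} below, and with $\mu,q,k$ known, we obtain the following.
\begin{enumerate}
\item[(a)] The boundary $h$ determines $\sigma$, through $2/\sigma^2=\lim_j\TT^j0$ (Proposition \ref{prop:unique}). No bound on $\sigma$ is assumed.
\item[(b)] For $\mu=0$, the map $\sigma\mapsto h$ is a bijection onto the increasing $C^1$ diffeomorphisms of $(0,\infty)$ with $h(s)<s$ and
\begin{equation}\label{eq:test}
\int_1^\infty\frac{h(s)\log s}{s^2}\,\diff s=\infty .
\end{equation}
For $\mu>0$ the range consists of those such $h$ for which the iterates are locally bounded. For this last property we have an explicit sufficient condition, but not an explicit equivalent one (Proposition \ref{prop:range}).
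\item[(c)] For $\mu=k=0$, the function $s\mapsto V(s,s)$ determines $\sigma$ (Proposition \ref{prop:value}).
\end{enumerate}
The test \eqref{eq:test} contains none of $\sigma,\mu,q,k$. It shows, for example, that a boundary can behave like $s/(\log s)^2$ but never like $s/(\log s)^{2+\epsilon}$.

Section \ref{sec:model} sets up the model and collects facts about the fundamental solutions. Section \ref{sec:rep} derives the fixed point equation, and Section \ref{sec:comp} solves it for $\sigma$. Section \ref{sec:gen} describes the boundaries that occur and gives examples, including an embedding problem. Section \ref{sec:value} treats $V(s,s)$. A technical lemma is proved in the Appendix.

\section{Mathematical Model}\label{sec:model}

Fix $0\le\mu<q$ and $k\in[0,1]$, and put $\delta:=q-\mu$. For a continuous $\sigma:(0,\infty)\to(0,\infty)$, let $X$ be the weak solution of
\[
\diff X_t=\mu X_t\,\diff t+\sigma(X_t)\,\diff B_t,\qquad X_0=x,
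\]
killed if it reaches $0$. It does not explode, because $e^{-\mu t}X_t$ is a nonnegative local martingale. In \eqref{eq:main} we take $0<x\le s$, and nothing is paid if $\tau=\infty$ or if $X$ has been killed. We write $v(s):=V(s,s)$, and $T_y$ for the hitting time of $y$.

\begin{assump}\label{ass}
The function $\sigma$ is positive and continuous, $\int_0^1\sigma(x)^{-2}\diff x=\infty$, and $V$ is finite.
\end{assump}

We call such a $\sigma$ \emph{admissible}. The condition at the origin holds for geometric Brownian motion; it ensures that there are stopping points at every level $s$. Finiteness of $V$ is characterized in Remark \ref{rem:finite}.

\subsection{Threshold Strategies}
Let $\HH$ be the set of $C^1$ bijections $h$ of $(0,\infty)$ with $h'(s)>0$ and $h(s)<s$ for all $s$, and put
\[
\tau_h:=\inf\{t\ge0:X_t\le h(S_t)\}.
\]
We say that $h$ is the \emph{optimal boundary} of $\sigma$ if $\{V=g\}=\{(x,s):x\le h(s)\}$. The maximum is constant until $T_s$, so dynamic programming gives, as in \cite[Section 2.1]{EO},
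\begin{equation}\label{eq:dp}
V(x,s)=\sup_\tau\E^{x}\left[\mathbf 1_{\{\tau<T_s\}}e^{-q\tau}g(X_\tau,s)+\mathbf 1_{\{T_s\le\tau\}}e^{-qT_s}v(s)\right].
\end{equation}
This reduction is all that we take from \cite{EO}. In particular we do not use the pointwise formula for $v$ in their Proposition 4.1.

\subsection{Facts about the Fundamental Solutions}
Here $w=2/\sigma^2$ is any positive continuous function. Define
\[
\NN u:=qu-\mu xu',\qquad \LL u:=u''-w\,\NN u .
\]
Let $\psi$ and $\varphi$ be the increasing and decreasing positive solutions of $\LL u=0$ for which $\E^x[e^{-qT_y}]$ equals $\psi(x)/\psi(y)$ when $x\le y$ and $\varphi(x)/\varphi(y)$ when $x\ge y$; see \cite[Chapter II]{BS}. Put $F:=\psi/\varphi$ and $W:=\psi'\varphi-\psi\varphi'$. Then $W'=-\mu xwW$, and for every solution $\eta$ of $\LL\eta=0$ and every $C^2$ function $u$,
\begin{equation}\label{eq:lagrange}
\left(\frac{u'\eta-u\eta'}{W}\right)'=\frac{\eta\,\LL u}{W},\qquad
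\left(\frac{\NN\eta}{W}\right)'=\frac{\delta\eta'}{W}.
\end{equation}
By variation of constants, if $\LL u\ge0$ on an interval and $u=u'=0$ at one of its points, then $u\ge0$ on that interval.

Since $e^{-qt}X_t$ is a supermartingale, $\psi(x)/\psi(y)\le x/y$ for $x\le y$. Thus
\[
\lambda(x):=x/\psi(x)\quad\text{is nonincreasing},\qquad \psi(0+)=0,\qquad F(\infty)=\infty .
\]
Moreover $\NN\psi\ge0$, that is, $\psi$ is convex (compare Alvarez \cite{Alv}). Indeed, if $\NN\psi(x_0)<0$, then $\NN\psi<0$ on $(0,x_0)$ by \eqref{eq:lagrange}. Then $\psi$ is strictly concave there, and $\lambda$ is strictly increasing, a contradiction.

We shall also use the positive functions $m:=-\varphi'/W$ and $n:=\varphi/W$. Differentiation, and the inequality $\psi'\ge\psi/x$, give
\begin{equation}\label{eq:mn}
m'=-qwn,\qquad (qn+\mu xm)'=-\delta m,\qquad n+xm\le\lambda .
\end{equation}
If $\int_0^1w=\infty$, then $m(0+)=\infty$. Otherwise the second relation would keep $n$ bounded away from zero near $0$, and the first would make $w$ integrable there.

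Finally, $e^{-qt}S_t\le s+\int_0^\infty e^{-qu}\diff S_u=s+\int_s^\infty e^{-qT_y}\diff y$. Hence
\begin{equation}\label{eq:Pi}
v(s)\le\E^{s,s}\Big[\sup_{t\ge0}e^{-qt}S_t\Big]\le\Pi(s):=s+\psi(s)\int_s^\infty\frac{\diff y}{\psi(y)} .
\end{equation}
If $\Pi$ is finite, then $\int^\infty\lambda(y)\,\diff y/y<\infty$, and so
\begin{equation}\label{eq:Pismall}
\lambda(s)\to0\quad\text{and}\quad\Pi(s)/\psi(s)\to0\qquad(s\to\infty).
\end{equation}

\section{Representation of $\sigma$}\label{sec:rep}

For $0<z\le s$, let $u(\cdot\,;z,s)=a\varphi+b\psi$ be the solution of $\LL u=0$ that is tangent to $g(\cdot,s)$ at $z$. Its coefficients are
\begin{equation}\label{eq:ab}
a=\frac{(s-kz)\psi'(z)+k\psi(z)}{W(z)}>0,\qquad b=(s-kz)m(z)-kn(z).
\end{equation}
Put $\rho(z,s):=qs-k\delta z$, which is positive for $z<s$. Since $\LL g=-w\rho$, \eqref{eq:lagrange} yields
\begin{equation}\label{eq:dz}
\partial_zb=\frac{\rho\,m'(z)}{q},\qquad
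\partial_zu(x;z,s)=-w(z)\rho(z,s)\,\frac{\psi(x)\varphi(z)-\varphi(x)\psi(z)}{W(z)} .
\end{equation}
So $z\mapsto u(x;z,s)$ has a strict minimum at $z=x$. This proves the first of the inequalities
\begin{equation}\label{eq:convex}
u(x;z,s)>g(x,s)\quad(x\le s,\ x\ne z),\qquad\quad \NN u(x;z,s)>0\quad(z\le x\le s,\ z<s).
\end{equation}
For the second, note that $\NN u=\rho>0$ at $z$. At a first zero of $\NN u$ we would have $u>0$ and hence $u'>0$. By \eqref{eq:lagrange}, $\NN u/W$ would have a positive derivative there, which is impossible.

Given a function $h$ with $0<h(s)\le s$, define
\begin{equation}\label{eq:U}
U(x,s):=\begin{cases}g(x,s),&0<x\le h(s),\\ u(x;h(s),s),&h(s)\le x\le s.\end{cases}
\end{equation}
In the variable $x$ this function is $C^1$ and convex, it dominates $g$, and $\LL U\le0$ away from $h(s)$.

Next let $y(\cdot\,;s)$ solve $\LL y=0$ with $y=0$ and $y'=-1$ at $s$. As $\mu\ge0$, we have $y''=w\,\NN y\ge0$ wherever $y\ge0\ge y'$. So $y$ is positive, decreasing and convex on $(0,s)$. When $h(s)<s$, put
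\[
\zeta(x;s):=\frac{y(x;s)}{y(h(s);s)},\qquad P_w(s):=-\zeta'(h(s);s),
\]
where primes denote derivatives in $x$. Thus $\zeta(x;s)=\E^x[e^{-qT_{h(s)}};T_{h(s)}<T_s]$ on $[h(s),s]$. By convexity, on that interval,
\begin{equation}\label{eq:zeta}
\zeta(x;s)\le\frac{s-x}{s-h(s)},\qquad 0<-\zeta'(s;s)\le\frac1{s-h(s)}\le P_w(s).
\end{equation}
Suppose that $h$ is $C^1$. By \eqref{eq:dz}, the partial derivative $\partial_sU(\cdot,s)$ is, on $[h(s),s]$, the solution of $\LL u=0$ with value $1$ and slope $-w(h(s))\rho(h(s),s)h'(s)$ at $h(s)$. Hence it vanishes at $x=s$ if and only if
\begin{equation}\label{eq:ode}
w(h(s))\,\rho(h(s),s)\,h'(s)=P_w(s),
\end{equation}
and then $\partial_sU=\zeta$. This is the usual equation of smooth fit and normal reflection. We now check that it holds for every admissible $\sigma$.

\emph{Step 1: the form of $V$.} By \eqref{eq:dz} and $m(0+)=\infty$, the map $z\mapsto u(s;z,s)$ decreases strictly from $\infty$ to $g(s,s)$ on $(0,s]$. Define $h(s)\in(0,s]$ by
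\begin{equation}\label{eq:defh}
u(s;h(s),s)=v(s).
\end{equation}
Up to $T_s$, the process $e^{-qt}U(X_t,s)$ is a bounded supermartingale, and it is a martingale while $X$ stays in $(h(s),s)$. So \eqref{eq:dp} gives $V=U$, and by \eqref{eq:convex} $h$ is the optimal boundary.

\emph{Step 2: $h$ is continuous and $h(s)<s$.} For $s<t$, using $\partial_xU\ge-k$,
\[
v(t)\psi(s)/\psi(t)\le v(s)\le V(s,t)\le v(t)+k(t-s).
\]
Thus $v$ is continuous, and so is $h$ by \eqref{eq:defh}. As in \cite{P98}, start at $(s,s)$ and stop on leaving $(s-\epsilon,s+\epsilon)$. Then $\E[e^{-q\tau}S_\tau]\ge s+\epsilon/2-o(\epsilon)$ and $\E[e^{-q\tau}X_\tau]\le s$. Hence $v(s)>g(s,s)$, that is, $h(s)<s$.

\emph{Step 3: $h$ is $C^1$.} Let $h(t)<s<t$. From $(s,s)$ one may stop at $h(t)$ if that level is reached before $t$, and otherwise continue from $(t,t)$. This shows that
\[
0\le V(s,t)-v(s)\le(t-s)\,\zeta(s;t).
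\]
By \eqref{eq:zeta} it follows that $v(t)-v(s)=(t-s)\,\partial_xU(t,t)+O((t-s)^2)$, locally uniformly. So $v$ is $C^1$ with $v'(s)=\partial_xu(s;h(s),s)$. The implicit function theorem, applied to \eqref{eq:defh}, shows that $h$ is $C^1$, and therefore $v$ is $C^2$. Differentiating $U(s,s)=v(s)$, we find that $\partial_sU$ vanishes on the diagonal. So \eqref{eq:ode} holds, and $h'>0$.

\emph{Step 4: $h(\infty)=\infty$.} We have $V(x,s)\le s+v(x)$. Suppose $h\le z$ everywhere, and fix $x>z$. Then for $s\ge x$ we get $V(x,s)\ge u(x;z,s)=cs+O(1)$. Here $c$ is the value at $x$ of the solution with value $1$ and slope $0$ at $z$, so $c>1$. This is a contradiction for large $s$.

For $h\in\HH$, define an operator $\TT$ by
\begin{equation}\label{eq:T}
(\TT w)(h(s)):=\frac{P_w(s)}{\rho(h(s),s)\,h'(s)},\qquad s>0 .
\end{equation}
The four steps establish the next statement.

\begin{proposition}\label{prop:forward}
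Every admissible $\sigma$ has an optimal boundary $h\in\HH$. The value function is given by \eqref{eq:U}, the function $v$ is $C^2$, and $w=2/\sigma^2$ satisfies $w=\TT w$.
\end{proposition}

\section{Computing $\sigma$}\label{sec:comp}

Fix $h\in\HH$. The functions $y,\zeta,P_w$ and $\TT w$ make sense for every locally bounded measurable $w\ge0$, and $\TT w$ is always positive and continuous.

The operator $\TT$ preserves order. To see this, let $0\le\tilde w\le w$, and mark the objects that belong to $\tilde w$ with a tilde. Then $\tilde\LL\zeta=(w-\tilde w)\NN\zeta\ge0$. The maximum principle gives $\zeta\le\tilde\zeta$ on $[h(s),s]$, and so $P_{\tilde w}\le P_w$. Consequently the sequence
\begin{equation}\label{eq:iter}
w_0:=0,\qquad w_{j+1}:=\TT w_j
\end{equation}
increases, and it lies below every nonnegative fixed point of $\TT$. If it is locally bounded, we can pass to the limit in the equation for $y$ by Gronwall's lemma. Then $w_\infty:=\lim_jw_j$ is a fixed point. In particular it is positive and continuous, and the convergence is locally uniform by Dini's theorem.

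Call $(w,h)$ a \emph{compatible pair} if $h\in\HH$, $w$ is positive and continuous, and $w=\TT w$. We do not require $h$ to be optimal for $w$. For such a pair, let $U$ be as in \eqref{eq:U}, let $a(s),b(s)$ be the coefficients \eqref{eq:ab} at $z=h(s)$, and put $r(s):=U(s,s)/\psi(s)$. From $\partial_sU=\zeta$ we get
\begin{equation}\label{eq:rb}
r'=-\frac{aW}{\psi^2}<0,\qquad (rF)'=bF',\qquad b'(s)=n(s)\,\zeta'(s;s)<0 .
\end{equation}
Since $F(\infty)=\infty$, l'H\^opital's rule gives $r(\infty)=b(\infty)$. As $r>0$ and $a>0$, we conclude that
\begin{equation}\label{eq:limits}
0\le r(\infty)=b(\infty)<b(s)<r(s).
\end{equation}

\begin{proposition}\label{prop:unique}
Let $\sigma$ be admissible, with optimal boundary $h$. Then the sequence \eqref{eq:iter} increases to $2/\sigma^2$, locally uniformly. In particular, two admissible volatilities with the same optimal boundary are equal.
\end{proposition}

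\begin{remark}\label{rem:onesided}
The restriction of $\TT w$ to $[h(s_0),\infty)$ involves only $w$ on that half-line and $h$ on $[s_0,\infty)$. So $h$ on $[s_0,\infty)$ determines $\sigma$ on $[h(s_0),\infty)$.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:unique}]
We rely on the following estimate, which is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:Pi}
There is a constant $C$, depending only on $\mu/q$, such that $\Pi(s)\le C\,(s+U(s,s))$ for every compatible pair and every $s>0$. In particular $\Pi$ is finite.
\end{lemma}

Let $w=2/\sigma^2$. By Proposition \ref{prop:forward} it is a fixed point, so $\tilde w:=w_\infty\le w$ and $(\tilde w,h)$ is compatible. Put $D:=U-\tilde U$. At $x=h(s)$ both $D$ and $\partial_xD$ vanish, and by \eqref{eq:convex},
\[
\tilde\LL D=(w-\tilde w)\,\NN U\ge0\qquad\text{on }[h(s),s].
\]
Hence $d(s):=D(s,s)\ge0$. Since $\partial_sD$ vanishes on the diagonal, $d'(s)=\partial_xD(s,s)$, and \eqref{eq:lagrange} gives
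\begin{equation}\label{eq:d}
\Big(\frac{d}{\tilde\psi}\Big)'(s)=\frac{\tilde W(s)}{\tilde\psi(s)^2}\int_{h(s)}^s\frac{\tilde\psi(x)}{\tilde W(x)}\,(w-\tilde w)(x)\,\NN U(x,s)\,\diff x\ \ge0 .
\end{equation}

We claim that $d/\tilde\psi\to0$ at infinity. We have $\tilde\LL\psi=(w-\tilde w)\NN\psi\ge0$ and $\psi(0+)=\tilde\psi(0+)=0$. The maximum principle on $(0,t)$ therefore gives $\psi(s)/\psi(t)\le\tilde\psi(s)/\tilde\psi(t)$ for $s<t$. Together with \eqref{eq:Pi}, this yields
\[
d\le v\le\Pi\le\tilde\Pi .
\]
By Lemma \ref{lem:Pi}, applied to $(\tilde w,h)$, the function $\tilde\Pi$ is finite. The claim now follows from \eqref{eq:Pismall}.

So $d/\tilde\psi$ is nonnegative, nondecreasing and tends to zero. It vanishes identically, and so does the integral in \eqref{eq:d}. Since $\NN U>0$, we get $w=\tilde w$ on $[h(s),s]$ for every $s$.
\end{proof}

\begin{remark}\label{rem:finite}
Let $\sigma$ be positive and continuous with $\int_0^1\sigma^{-2}=\infty$. By \eqref{eq:Pi}, Proposition \ref{prop:forward} and Lemma \ref{lem:Pi}, $V$ is finite if and only if $\int^\infty\diff x/\psi(x)<\infty$. For $k=0$ we have $v(s)\ge s$, and the same results give the prophet inequality
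\[
V(s,s)\le\E^{s,s}\Big[\sup_{t\ge0}e^{-qt}S_t\Big]\le2C\,V(s,s),
\]
with a constant that does not depend on $\sigma$.
\end{remark}

\section{General Solution}\label{sec:gen}

We turn to the question of which boundaries occur. The first task is to recognize optimality among compatible pairs. It turns out that this can be done by looking at $h$ alone.

\begin{proposition}\label{prop:test}
Let $(w,h)$ be a compatible pair, and let $V$ be the value function for $\sigma=\sqrt{2/w}$. Then $V=U$ if and only if \eqref{eq:test} holds. In that case $\tau_h$ is optimal.
\end{proposition}

\begin{proof}
We show that both conditions are equivalent to $b(\infty)=0$.

The function $U$ is $C^1$, and $\partial_x^2U$ is locally bounded and continuous off the curve $x=h(s)$. Also $\LL U\le0$, and $\partial_sU=0$ on the diagonal. By It\^o's formula, $e^{-qt}U(X_t,S_t)$ is a nonnegative supermartingale, so $V\le U$. For $N>s$ it is a bounded martingale up to $\tau_h\wedge T_N$, whence
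\[
U(x,s)\le\E^{x,s}\left[e^{-q\tau_h}g(X_{\tau_h},S_{\tau_h})\right]+\psi(x)\,r(N).
\]
If $b(\infty)=0$, then $r(N)\to0$ by \eqref{eq:limits}, so $V=U$ and $\tau_h$ is optimal. Conversely, if $V=U$, then $r\le\Pi/\psi\to0$ by Lemma \ref{lem:Pi} and \eqref{eq:Pismall}.

By Tonelli's theorem, \eqref{eq:test} fails if and only if
\begin{equation}\label{eq:fail}
\int^\infty\frac{\log t}{t}\,h'(t)\,\diff t<\infty .
\end{equation}
It remains to show that \eqref{eq:fail} is equivalent to $b(\infty)>0$. Put $I(x):=\int_x^\infty m$. Since $\lambda\to0$, \eqref{eq:mn} gives $\delta I=qn+\mu xm$, and therefore
\begin{equation}\label{eq:I}
n\le I\le(q/\delta)\,\lambda .
\end{equation}

Suppose $b(\infty)>0$. By \eqref{eq:ab}, $1/t\le m(h(t))/b(\infty)$. Write $x=h(t)$ and take $x\ge2$. Treating the cases $t\le x^2$ and $t>x^2$ separately, we get
\[
\frac{\log t}{t}\le\frac{2m(x)\log x}{b(\infty)}+\frac{2\log x}{x^2}.
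\]
By \eqref{eq:I} and Lemma \ref{lem:Pi},
\[
\int_1^\infty m(x)\log x\,\diff x=\int_1^\infty\frac{I(x)}x\,\diff x\le\frac q\delta\int_1^\infty\frac{\diff x}{\psi(x)}<\infty .
\]
So \eqref{eq:fail} holds.

Suppose now that \eqref{eq:fail} holds, and put $R(s):=\int_s^\infty h'(t)\,\diff t/t$. Then $R(s)\to0$, $\int^\infty R(s)\,\diff s/s<\infty$, and $h(s)/s\le\int_s^\infty h(t)t^{-2}\diff t\to0$. Take $s$ so large that $R(s)\le1/4$ and $h(t)\le t/2$ for all $t\ge s$. For such $t$, \eqref{eq:ab} and \eqref{eq:I} give
\[
m(h(t))\le\frac2t\big(b(t)+n(h(t))\big)\le\frac2t\big(b(s)+I(h(s))\big).
\]
Integrating against $h'(t)\diff t$ over $(s,\infty)$, we obtain $I(h(s))\le2R(s)\big(b(s)+I(h(s))\big)$. Hence
\[
n(s)\le I(s)\le I(h(s))\le4R(s)\,b(s).
\]
By \eqref{eq:rb} and \eqref{eq:zeta}, $-b'(s)\le2n(s)/s\le8\,b(s)R(s)/s$. So $\log b$ is bounded below, and $b(\infty)>0$.
\end{proof}

\begin{proposition}\label{prop:range}
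A function $h$ is the optimal boundary of an admissible volatility if and only if $h\in\HH$, \eqref{eq:test} holds, and the sequence \eqref{eq:iter} is locally bounded. The volatility is then unique and equals $\sqrt{2/w_\infty}$. For $h\in\HH$, local boundedness holds whenever
\begin{equation}\label{eq:steep}
\big(qs-k\delta h(s)\big)\,h'(s)>\mu\,h(s)\qquad\text{for all }s>0 .
\end{equation}
In particular, for $\mu=0$ the map $\sigma\mapsto h$ is a bijection from the admissible volatilities onto the set of $h\in\HH$ that satisfy \eqref{eq:test}.
\end{proposition}

\begin{proof}
Necessity and uniqueness follow from Propositions \ref{prop:forward}, \ref{prop:unique} and \ref{prop:test}. Conversely, under the three conditions $(w_\infty,h)$ is compatible. By Proposition \ref{prop:test} its value function is $U$. This is finite, and by \eqref{eq:convex} its optimal boundary is $h$. Finally, \eqref{eq:zeta} and \eqref{eq:ode} give $\int_0^{h(1)}w_\infty\ge\int_0^1\diff s/(qs^2)=\infty$. So $\sqrt{2/w_\infty}$ is admissible.

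Now assume \eqref{eq:steep}. Fix $j\ge1$, take $w=w_j$, and put $p(x,s):=-y'(x;s)/y(x;s)$ for $x<s$. From $y(x;s)=(\psi(s)\varphi(x)-\varphi(s)\psi(x))/W(s)$ we compute
\[
\partial_xp=p^2-w(x)(q+\mu xp),\qquad \partial_sp=-\frac{W(x)}{W(s)\,y(x;s)^2}.
\]
Since $(y'/W)'=qwy/W\ge0$, we have $-y'(x;s)\ge W(x)/W(s)$. Also $y(x;s)\ge s-x$ by convexity. Therefore $\partial_sp\ge-p/(s-x)$.

Let $P(s):=P_w(s)=p(h(s),s)$ and $\rho:=\rho(h(s),s)$. The inequality $w_j\le\TT w_j$ says that $w(h)h'\le P/\rho$. Hence
\[
P'\ge\alpha P^2-\gamma P,\qquad\text{where}\quad\alpha:=h'-\frac{\mu h}{\rho}>0,\quad\gamma:=\frac q\rho+\frac1{s-h}.
\]
Equivalently, $(1/P)'\le-\alpha+\gamma/P$. Integrating over $[s,s+1]$ and using $P(s+1)>0$, we get
\[
\frac1{P(s)}\ge\int_s^{s+1}\alpha(t)\exp\Big(-\int_s^t\gamma\Big)\diff t .
\]
The right side is positive, continuous and independent of $j$. By \eqref{eq:T}, the sequence $(w_j)$ is locally bounded.
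\end{proof}

\begin{remark}
For $\mu>0$ the boundedness condition cannot be dropped. Take $k=0$, and let $h$ be an optimal boundary with $h(1)=1/4$ and $h(N)=1/2$. Integrating the inequality $\NN U(\cdot,1)>0$ gives $v(1)\le4^{q/\mu}$. On the other hand, $\partial_sU=\zeta$ and \eqref{eq:zeta} give
\[
v(1)=1+\int_1^{h^{-1}(1)}\big(1-\zeta(1;t)\big)\diff t\ge\int_1^N\frac{1-h(t)}{t-h(t)}\,\diff t\ge\frac12\log N .
\]
So a boundary that stays flat for too long is not optimal, whatever it does at infinity.
\end{remark}

\subsection{Illustration: Linear and Nearly Linear Boundaries}
Let $h(s)=\beta s$ with $0<\beta<1$. Then \eqref{eq:test} holds, and \eqref{eq:steep} reduces to $k\beta<1$. By scaling, $\TT$ maps the set of functions $c/x^2$, $c\ge0$, into itself, so $w_\infty$ has this form too. Thus every proportional threshold $l_D(s)=(1-\beta)s$ is optimal for exactly one admissible volatility, and the corresponding $X$ is a geometric Brownian motion. In the example of \cite[Section 4.3.1]{EO}, where $(\mu,q,k)=(0.05,0.15,0.5)$, the ray obtained from $\sigma(x)=0.25x$ has $\beta\approx0.7016$. No other admissible volatility produces that ray.

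Next let $h\in\HH$ satisfy $h(s)\sim s/(\log s)^p$ at infinity, with $p>0$. For $\mu=0$, it is an optimal boundary if and only if $p\le2$. If $p>2$, or if $h(s)=O(s^{1-\epsilon})$, then $h$ is not an optimal boundary for any $\mu\in[0,q)$.

\subsection{Illustration: An Embedding Problem}
The next result is a discounted counterpart of Peskir's optimal Skorokhod embedding \cite{P99}. A finite mean takes the place of the $L\log L$ condition.

\begin{proposition}
Let $\mu=0$. Let $\nu$ be a probability law on $[c,\infty)$, $c>0$, with a positive continuous density and finite mean $x_0$. There is an admissible $\sigma$, unique on $[c,\infty)$, whose optimal boundary $h$ satisfies $X_{\tau_h}\sim\nu$ under $\p^{x_0,x_0}$.
\end{proposition}

\begin{proof}
Put $\bar\nu(x):=\nu[x,\infty)$ and $J(x):=\int_x^\infty\bar\nu$. The barycentre function $\Psi(x):=x+J(x)/\bar\nu(x)$ is a $C^1$ bijection from $[c,\infty)$ to $[x_0,\infty)$, with $\Psi'>0$ and $\Psi(x)>x$. Extend its inverse to some $h\in\HH$.

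Suppose $\int^\infty\diff x/\Psi(x)<\infty$. Then $x/\Psi(x)\to0$ by monotonicity, so $1/\Psi\sim-J'/J$. This is not integrable, since $J\to0$. Hence $\int^\infty h'(t)\,\diff t/t=\infty$, and \eqref{eq:test} holds. By Proposition \ref{prop:range}, $h$ is the optimal boundary of an admissible $\sigma$.

The theorem of Az\'ema and Yor \cite{AY} says that a Brownian motion started at $x_0$, and stopped when it first falls to $\Psi^{-1}$ of its running maximum, has law $\nu$. It is stopped before it reaches $0$. Since $X$ is a time change of Brownian motion run until it reaches $0$, we get $X_{\tau_h}\sim\nu$.

Suppose that another optimal boundary $\hat h$ embeds $\nu$, and write $\tau=\tau_{\hat h}$. The stopped process is a nonnegative supermartingale whose terminal mean is $x_0$, so it is a uniformly integrable martingale. For $s>x_0$ we have $\{S_\tau\ge s\}=\{X_\tau\ge\hat h(s)\}$, and optional stopping at $T_s$ gives $\Psi(\hat h(s))=s$. Thus $\hat h=h$ on $[x_0,\infty)$, and Remark \ref{rem:onesided} applies.
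\end{proof}

\section{Recovering $\sigma$ from $V(s,s)$}\label{sec:value}

Suppose now that only the value on the diagonal is observed. Then the boundary is unknown as well, and a different comparison is needed. This one works from the origin, where the proof of Proposition \ref{prop:unique} worked from infinity.

\begin{proposition}\label{prop:value}
Let $\mu=k=0$. Two admissible volatilities that give the same function $s\mapsto V(s,s)$ on $(0,\infty)$ are equal.
\end{proposition}

\begin{proof}
Index the two models by $i=1,2$, so that here $w_i=2/\sigma_i^2$, and put $w_*:=w_1\vee w_2$. For fixed $s$ let $f_i:=V_i(\cdot,s)$. On $[h_i(s),s]$ this function is convex and increases from $s$ to $v(s)$, with final slope $v'(s)>0$. Let $f_*=f_*(\cdot\,;s)$ solve $f''=w_*f$ with $f(s)=v(s)$ and $f'(s)=v'(s)$. Then
\[
(f_*-f_i)''=w_*(f_*-f_i)+(w_*-w_i)f_i ,
\]
so $f_*-f_i$ is nonnegative, convex and nonincreasing on $[h_i(s),s]$. Hence $f_*$ has a unique minimum, at a point $h_*(s)\in[h_1(s)\vee h_2(s),s)$. Its value $G(s)$ satisfies $s\le G(s)\le v(s)$, and $G$ is $C^1$ by the implicit function theorem.

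Given $s$, choose $i$ with $w_i(s)=w_*(s)$. The function $\partial_sf_*$ solves $f''=w_*f$, vanishes at $s$, and has slope $v''(s)-w_i(s)v(s)$ there. Differentiating $v'(s)=\partial_xV_i(s,s)$ shows that this slope is $\zeta_i'(s;s)$. By reduction of order,
\[
-\frac1{\zeta_i'(s;s)}=s\,v(s)\int_{h_i(s)}^sf_i^{-2},\qquad
\partial_sf_*(x)=-\zeta_i'(s;s)\,v(s)\,f_*(x)\int_x^sf_*^{-2}.
\]
Since $G'(s)=\partial_sf_*(h_*(s))$ and $f_*\ge f_i\vee G(s)$, we obtain
\begin{equation}\label{eq:G}
G'(s)\le\frac{G(s)}s\cdot\frac{\int_{h_i(s)}^s(f_i\vee G(s))^{-2}}{\int_{h_i(s)}^sf_i^{-2}} .
\end{equation}

We claim that the last quotient is at most $\theta:=s(2G-s)/G^2$, where $G=G(s)$. This is clear if $G=s$, so let $G>s$. The substitution $t=f_i(x)$ gives
\[
\int_{h_i(s)}^s\big[(f_i\vee G)^{-2}-\theta f_i^{-2}\big]\diff x=\int_s^\infty\big[(t\vee G)^{-2}-\theta t^{-2}\big]\omega(t)\,\diff t .
\]
Here $\omega=(f_i^{-1})'$ on $(s,v(s))$ and $\omega=0$ beyond, so $\omega$ is nonincreasing by convexity of $f_i$. The bracket on the right has integral zero over $(s,\infty)$ and changes sign once, from negative to positive. So the right side is at most zero, which proves the claim.

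For $\Delta(s):=G(s)-s$, \eqref{eq:G} now gives $\Delta'\le\Delta/(s+\Delta)$. Hence $s/\Delta-\log\Delta$ is nondecreasing on every interval where $\Delta>0$. If $\Delta(s_0)>0$, it follows that $\Delta$ is bounded away from zero on $(0,s_0]$. But $\Delta\le v$, and $v(0+)=0$ because $v(h_1(s))\le V_1(h_1(s),s)=s$. So $\Delta\equiv0$.

For both values of $i$ we therefore have $f_*=f_i$ at $h_*(s)$. By monotonicity of $f_*-f_i$, they agree on all of $[h_*(s),s]$. Thus $w_1(s)=w_*(s)=w_2(s)$.
\end{proof}

\begin{remark}
We do not know whether Proposition \ref{prop:value} holds for $\mu>0$ or $k>0$. Nor do we know whether $h$ determines $\sigma$ when $\mu<0$. In that case $\zeta$ is not convex, and our proof that $\TT$ preserves order fails.
\end{remark}

\appendix
\section{Proof of Lemma \ref{lem:Pi}}\label{app}

We must bound $\int\diff s/\psi(s)=\int\lambda(s)\,\diff s/s$. The idea is that $-sr'(s)$ is at least a constant times $\lambda(s)$ wherever $\lambda$ has been nearly constant for a while, and that the other levels contribute a convergent series.

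Fix $s_0>0$, and put $M:=1+U(s_0,s_0)/s_0$ and $\kappa:=1+\delta/(4q)\in(1,5/4]$. Divide $[s_0,\infty)$ into the intervals
\[
K_j:=\{s\ge s_0:\ \kappa^{-j-1}\lambda(s_0)<\lambda(s)\le\kappa^{-j}\lambda(s_0)\},\qquad j\ge0,
\]
and put $N_j:=2\kappa^{j+1}M$. Since $U(s,s)/s=r(s)/\lambda(s)$ and $r$ decreases, we have $1+U(s,s)/s\le N_j/2$ on $K_j$.

Let $s\in K_j$ and $z:=s/N_j$. By \eqref{eq:convex}, \eqref{eq:limits} and $\psi(z)\le\psi(s)z/s$,
\[
a(s)\varphi(z)\ge s-kz-b(s)\psi(z)\ge s-z\big(1+U(s,s)/s\big)\ge s/2 .
\]
By \eqref{eq:mn}, $\varphi(z)\le\lambda(z)W(z)$. So \eqref{eq:rb} gives
\begin{equation}\label{eq:decay}
-s\,r'(s)\ge\frac{\lambda(s)^2}{2\lambda(z)}\cdot\frac{W(s)}{W(z)} .
\end{equation}

Call $s$ \emph{good} if $[z,2s]\subset K_j$. Let $s$ be good, let $x\in[z,s]$, and put $E(x):=x\psi'(x)/\psi(x)\ge1$. Convexity gives $x\psi'(x)\le\psi(2x)-\psi(x)$, so
\[
E(x)\le\frac{2\lambda(x)}{\lambda(2x)}-1\le1+\frac{\delta}{2q}\le\frac32 .
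\]
It follows that $q-\mu E\ge\delta/2$ and
\[
(\log\psi')'=xw\,\frac{q-\mu E}{E}\ge\frac{\delta}{3}\,xw\qquad\text{on }[z,s].
\]
As $\psi'=E/\lambda$, we also have $\psi'(s)/\psi'(z)\le3\kappa/2\le2$. Therefore
\[
\frac{W(s)}{W(z)}=\exp\Big(-\mu\int_z^sxw(x)\,\diff x\Big)\ge2^{-3\mu/\delta}.
\]
By \eqref{eq:decay}, $\lambda(s)/s\le-2^{2+3\mu/\delta}\,r'(s)$ at every good $s$.

The points of $K_j$ that are not good have $\diff s/s$-measure at most $\log(2N_j)$. Hence
\[
\int_{s_0}^\infty\frac{\diff s}{\psi(s)}\le2^{2+3\mu/\delta}\,r(s_0)+\lambda(s_0)\sum_{j\ge0}\kappa^{-j}\log(4\kappa^{j+1}M)\le C'\lambda(s_0)M,
\]
where $C'$ depends only on $\mu/q$. Multiplying by $\psi(s_0)$ and adding $s_0$, we obtain the lemma with $C=C'+1$. \qed

\end{document}
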